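# On the Number of Simulation Runs Needed to Replace IPA: A Golden-Ratio Law for Max-Norm Lipschitz Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the gradient of an expected cost with respect to $d$ parameters from $N$ simulation runs. Random numbers may be reused at will, but only the simulated costs are observed, in exact arithmetic. Suppose that the sample cost is Lipschitz for the maximum norm, with a Lipschitz constant of second moment at most $K$, and that the expected cost is smooth. We show that, as $d\to\infty$ and uniformly over $N\ge d$, the smallest worst-case mean square error is $(1+o(1))K\log_\varphi(\ln d)/N$, where $\varphi$ is the golden ratio. For this class, the worst-case accuracy of infinitesimal perturbation analysis (IPA) can therefore be matched with about $\log_\varphi\ln d$ runs per IPA replication, and with no fewer. Ordinary finite differences use $d+1$. The lower bound covers all adaptive procedures, and holds even for costs that are linear and nondecreasing in the parameters.

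**Keywords:** Simulation; gradient estimation; common random numbers; finite differences; minimax lower bounds

## 1. Introduction

Finite differences with common random numbers (FDC) are a natural substitute for IPA when a simulation program cannot easily be differentiated. L'Ecuyer and Perron (1990) showed that little is lost when there is one parameter. If the sample cost has a square-integrable Lipschitz constant and its expectation is smooth, both methods have a mean square error of order $1/n$ after $n$ replications, with the same variance bound. The disadvantage that remains is the work: with $d$ parameters, one FDC replication takes $d+1$ runs.

In this paper, we determine how far the factor $d+1$ can be reduced when the Lipschitz condition is taken in the maximum norm. That condition bounds the sum of the absolute sensitivities along a sample path. It arises naturally in monotone systems, such as queues, when one parameter is split into many. Put

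$$\varphi=\frac{1+\sqrt5}{2},\qquad \kappa=\log_\varphi(\ln d).$$

We prove that for large $d$ and budgets of $N\ge d$ runs, the best worst-case factor lies between $\kappa-O(\ln\kappa)$ and $\kappa+O(\kappa^{5/6})$. Thus the dependence on $d$ can be made doubly logarithmic, it cannot be removed, and we obtain its leading constant. The golden ratio appears because each run must help both to locate an influential parameter and to measure its influence. We count simulation runs only, and we ignore rounding errors.

Section 2 describes the admissible procedures and reviews earlier work. Section 3 states our assumption and constructs a procedure that attains the upper bound. Section 4 proves the lower bound, and Section 5 gives examples. [We write $|\cdot|_p$ for the $\ell_p$ norm, $e_j$ for the $j$th unit vector, and $F_1=F_2=1,F_3=2,\dots$ for the Fibonacci numbers. Recall that $F_1+\dots+F_t=F_{t+2}-1$. The constants in $O(\cdot)$ are absolute.]

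## 2. Gradient estimation from simulation runs

Let $h(\theta,\omega)$ be the cost obtained with parameter $\theta\in\mathbb R^d$ and sample point $\omega$, and let $\alpha(\theta)=E[h(\theta,\omega)]$. We wish to estimate $\nabla\alpha(\theta_0)$.

Let $\omega_1,\omega_2,\dots$ be independent sample points. A *run* consists in choosing an index $i$ and a parameter $\theta$, and observing $h(\theta,\omega_i)$. The $\omega_i$ themselves are not observed. A *procedure* makes at most $N$ runs and returns a vector $Y$. Its choices may be randomized and may depend measurably on all earlier observations. In particular, it may return to any sample point at any time. We number the sample points in order of first use. The mean square error (MSE) is $E|Y-\nabla\alpha(\theta_0)|_2^2$.

Forward FDC is one such procedure. It averages $n$ copies of

$$\sum_{j=1}^d\frac{h(\theta_0+ce_j,\omega)-h(\theta_0,\omega)}{c}\,e_j, \tag{1}$$

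using $N=(d+1)n$ runs. IPA averages copies of $\nabla h(\theta_0,\omega)$, which requires access to the inside of the program.

Lam, Li, and Zhang (2021) study the minimax efficiency of finite differences when the runs are independent. For optimization with paired runs and a *Euclidean* bound on the sample gradients, Duchi et al. (2015) show that a factor of order $d$ in the number of runs is unavoidable. Borkar, Dwaracherla, and Sahasrabudhe (2018) save runs by compressed sensing when the gradient is sparse. Qiu and Tong (2024) approximate a nearly $s$-sparse gradient with $O(s\ln\ln(d/s))$ adaptive evaluations. We assume no sparsity, and we need an error that keeps decreasing as $1/N$ when $d$ is fixed.

The closest techniques concern the recovery of one fixed vector from linear measurements. Indyk, Price, and Woodruff (2011) locate a dominant coordinate with $O(\ln\ln d)$ adaptive measurements, two per round. Our search is a modification of theirs. Price and Woodruff (2013) prove a lower bound of that order, but their noise has an $\ell_1$ norm of order $\sqrt d$, which our assumption excludes. Kunsch, Novak, and Wnuk (2024) treat the $\ell_1$ ball by placing Gaussian noise on a small random set of coordinates. Their lower bound is for nonadaptive measurements, as are those of Kunsch and Wnuk (2026). Our hard example superposes many levels of noise of that kind.

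## 3. Lipschitz conditions and an attainable rate

Fix an open cube $\Upsilon$ centered at $\theta_0$ and constants $K,B>0$. Procedures may depend on these.

**ASSUMPTION A.** The function $h$ is jointly measurable, and there is a random variable $\Gamma$ with $E[\Gamma^2]\le K$ such that

$$|h(\theta,\omega)-h(\theta',\omega)|\le\Gamma(\omega)\,|\theta-\theta'|_\infty\qquad\text{for all }\theta,\theta'\in\Upsilon. \tag{2}$$

The function $\alpha$ is continuously differentiable in $\Upsilon$, with $|\nabla\alpha(\theta)-\nabla\alpha(\theta_0)|_2\le B|\theta-\theta_0|_\infty$. ∎

For $d=1$, condition (2) follows from Assumption A1(2) of L'Ecuyer and Perron. In general, it gives $|\nabla h|_1\le\Gamma$ wherever the gradient exists. If $h$ is almost surely differentiable at $\theta_0$, IPA is then unbiased and has MSE at most $K/n$.

This bound is nearly attained by $h=\sqrt K\,\theta_J$, with $J$ uniform on $\{1,\dots,d\}$. There, IPA and (1) both have MSE $(1-1/d)K/n$. In terms of runs, that is about $K/N$ for IPA and $dK/N$ for FDC.

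Let $R(N,d)$ be the infimum over all procedures of the supremum of the MSE over all models satisfying Assumption A.

**THEOREM 1.** *For all sufficiently large $d$ and all $N\ge d$,*

$$R(N,d)\le\big(\kappa+O(\kappa^{5/6})\big)K/N .$$

We first reduce the problem to a linear one. Let $G_1,G_2,\dots$ be i.i.d. copies of a random vector $G\in\mathbb R^d$. A *probe* returns $\langle v,G_i\rangle$ for a chosen $v$ and $i$. Charge one unit for each probe and one for each vector used. Let $R^0(N,d)$ be the minimax MSE for estimating $E[G]$ with $N$ units, over all laws with $E|G|_1^2\le1$.

The reduction uses the known principle that a Lipschitz function is nearly affine at most locations and scales (Dorronsoro 1985). We prove the version we need.

**LEMMA 1.** $R(N,d)\le K R^0(N,d)$.

PROOF. For a cube $Q\subset\Upsilon$, let $g_Q$ be the average of $\nabla h(\cdot,\omega)$ over $Q$, so that $|g_Q|_1\le\Gamma$. Take a closed cube $Q_0\subset\Upsilon$ with center $\theta_0$ and half-side $c_0$. Draw a uniform point in $Q_0$, and let $Q_k$ be the dyadic subcube of generation $k$ that contains it.

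Given $\omega$, the sequence $g_{Q_k}$ is a martingale bounded by $\Gamma$. Draw $k$ uniformly from $\{0,\dots,k_*-1\}$ and put $Q=Q_k$. Orthogonality of the increments gives, for every integer $m\ge1$,

$$E\big[|g_{Q_{k+m}}-g_Q|_2^2\mid\omega\big]\le m\Gamma^2/k_* .$$

Let $H$ be the maximum of $|g_{Q'}-g_Q|_\infty$ over the $2^{md}$ subcubes $Q'$ lying $m$ generations below $Q$. Then $E[H^2\mid\omega]\le2^{md}m\Gamma^2/k_*$.

Let $x$ and $c$ be the center and half-side of $Q$. Put

$$\phi(v)=\frac{h(x+cv,\omega)-h(x,\omega)}{c},\qquad \Delta=\sup_{|v|_\infty\le1}|\phi(v)-\langle g_Q,v\rangle|.$$

The function $u=h-\langle g_Q,\cdot\rangle$ is $2\Gamma$-Lipschitz. Its averages over the two faces of $Q'$ orthogonal to $e_j$ differ by $2c2^{-m}(g_{Q'}-g_Q)_j$. Summing along a row of subcubes shows that changing one coordinate within $Q$ changes $u$ by at most $2cH+8c\Gamma2^{-m}$. Hence $\Delta\le d(2H+8\Gamma2^{-m})$. By choosing $m$ and then $k_*$, we can make $E[\Delta]$ as small as we wish, uniformly over all models.

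Fix $s>0$ and let $G=g_Q+sZ$, with $Z$ an independent standard normal vector. Then $E|G|_1^2\le K':=(\sqrt K+sd)^2$. By Fubini's theorem, $E[G]$ is the average of $\nabla\alpha$ over $Q_0$, so it is within $Bc_0$ of $\nabla\alpha(\theta_0)$.

Take a probe procedure with worst-case MSE $R_0$. Rescale it to the bound $K'$ and project its output on the Euclidean ball of radius $\sqrt{K'}$. By Gram–Schmidt, we may assume that its probes of each vector are orthonormal, so there are at most $d$ of them.

For each new vector it uses, take a new sample point and a new cube, and spend one run at $x$. Answer a probe $v$ with $\phi(v)$ plus fresh $N(0,s^2)$ noise, which takes one more run. If $\phi(v)$ were replaced by $\langle g_Q,v\rangle$, the answers would have exactly the law of probes of $G$.

Two normal laws with variance $s^2$ whose means differ by at most $\Delta$ are within $\Delta/s$ in total variation. The real and ideal answers can therefore be coupled to agree except with probability at most $NdE[\Delta]/s$. The resulting MSE is at most

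$$\big(\sqrt{K'R_0}+Bc_0\big)^2+4K'NdE[\Delta]/s .$$

Take $s$ and $c_0$ small, and then $E[\Delta]$ small. ∎

We now work with a single vector $G\ne0$, whose coordinates are denoted by $G_j$. Put

$$\varepsilon=\kappa^{-1/6},\qquad m_t=2^{F_t+1},\qquad M_t=m_1\cdots m_t,\qquad M_0=M_{-1}=1.$$

Let $r$ be the smallest integer with $F_{r+2}\ge2\log_2d$. Then

$$r=\kappa+O(1),\qquad M_r\ge d^2,\qquad m_{t+1}/M_{t-1}\le2^{3-t}\quad(t\ge0). \tag{3}$$

A *search* with threshold $T>0$ goes as follows. The heavy-tailed multipliers occasionally make one coordinate dominant, as in precision sampling (Andoni, Krauthgamer, and Onak 2011).

1. Draw independent standard Cauchy variables $\xi_1,\dots,\xi_d$. With probability $1-\varepsilon^2$ put $q=1$, and otherwise draw $q$ uniformly in $(0,1)$. Draw independent Bernoulli($q$) variables $\beta_i$, and write $z_i=\beta_i\xi_iG_i$. For $i\le d$ and $t\le r$, draw independent labels $f_{i,t}$ uniformly from the grid $\{1+k/m_t:0\le k<m_t\}$.
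2. Probe $a_0=\sum_iz_i$. If $|a_0|\le(1-\varepsilon)T$, the search fails. Otherwise put $A_0=\{1,\dots,d\}$.
3. For $t=1,\dots,r$, probe $y_t=\sum_{i\in A_{t-1}}f_{i,t}z_i$. Let $\hat f_t$ be the grid point nearest to $y_t/a_{t-1}$, failing if $a_{t-1}=0$. Put $A_t=\{i\in A_{t-1}:f_{i,t}=\hat f_t\}$ and $a_t=y_t/\hat f_t$.
4. If $A_r$ has exactly one element, return it. Otherwise the search fails.

Each probe in step 3 is used twice: it identifies a label, and it then gives a better estimate $a_t$ of the dominant entry.

**LEMMA 2.** *Fix $j$. Condition on $q$, on $\beta_j=1$, and on a value of $\xi_j$ with $|\xi_jG_j|>T$. The search then returns $j$ with probability at least*

$$1-(256+1/\varepsilon)\,q|G|_1/T-1/d .$$

PROOF. Put $s=q|G|_1/T$ and $f_{i,0}=1$. Let $A_t^*$ be the set of indices whose first $t$ labels agree with those of $j$, with $A^*_{-1}=A^*_0=\{1,\dots,d\}$. Define

$$\eta_t=z_j^{-1}\sum_{i\in A^*_{t-1}\setminus\{j\}}f_{i,t}z_i,\qquad0\le t\le r .$$

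Given the labels and the $\beta_i$, the variable $\eta_t$ is Cauchy. The expectation of its scale is at most $2s/M_{t-1}$, and at most $s$ when $t=0$. Since $P(|\xi_1|>x)\le1/x$, (3) gives

$$\sum_{t=0}^rP\Big(|\eta_t|>\frac1{8m_{t+1}}\Big)\le\sum_{t\ge0}128\cdot2^{-t}s=256s .$$

Also, $P(|\eta_0|>\varepsilon)\le s/\varepsilon$ and $P(A_r^*\ne\{j\})\le d/M_r\le1/d$.

Suppose that none of these events occurs. Then step 2 is passed. If the first $t-1$ labels have been found correctly, we have $a_{t-1}=z_j(1+\eta_{t-1}/f_{j,t-1})$ and $y_t=z_j(f_{j,t}+\eta_t)$. Therefore

$$\Big|\frac{y_t}{a_{t-1}}-f_{j,t}\Big|\le\frac{|\eta_t|+2|\eta_{t-1}|}{1-|\eta_{t-1}|}\le\frac3{7m_t}<\frac1{2m_t},$$

so label $t$ is correct too. By induction, $A_r=\{j\}$. ∎

Any bias caused by failed searches would dominate the error for large $N$. We remove it by geometric resampling (Neu and Bartók 2013), applied only rarely so that the leading constant is preserved.

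PROOF OF THEOREM 1. We construct an unbiased estimator $X$ of the fixed vector $G$.

Make $n_0=\lceil1/\varepsilon\rceil$ probes with independent standard Cauchy coefficients. Let $\tau$ be the geometric mean of their absolute values, a known estimator of $|G|_1$ (Li, Hastie, and Church 2007). If $\tau=0$, which almost surely means that $G=0$, put $X=0$. Otherwise $W=\tau/|G|_1$ has a law that does not depend on $G$. For each fixed real $a$ and large $d$,

$$E[W^a]=\cos\!\big(\pi a/(2n_0)\big)^{-n_0}=1+O(\varepsilon). \tag{4}$$

Only finitely many values of $a$ are used below.

Put $T=\varepsilon^{-4}\tau$ and make one search. If it returns an index $J$, probe $G_J$, and *accept* if $|\xi_JG_J|>T$. Without acceptance, put $X=0$.

After acceptance, put $w=1$ with probability $1-\varepsilon$. With the remaining probability, repeat the search until it returns $J$ again, keeping $T$ and $\xi_J$ and redrawing everything else. If this takes $M$ searches, put $w=1+(M-1)/\varepsilon$. Finally, let

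$$X=\frac{wG_J}{p_J}\,e_J,\qquad\text{where }\ p_j=P(|\xi_jG_j|>T\mid\tau)=\frac2\pi\arctan\frac{|G_j|}T .$$

*Success probabilities.* Let $\rho=\rho_j(\tau,\xi_j)$ be the conditional probability that a search returns $j$, and suppose that $|\xi_jG_j|>T$. For large $d$, the failure probability in Lemma 2 is at most $2q\varepsilon^3/W+1/d$. Considering only $q=1$, we obtain

$$\rho\ge1-4\varepsilon^2\qquad\text{if }W\ge\varepsilon. \tag{5}$$

Considering only $q\le W$, we obtain

$$\rho\ge\varepsilon^2\int_0^W\frac q2\,dq\ge\frac{W^4}4\qquad\text{if }W<\varepsilon. \tag{6}$$

*Mean and second moment.* Given $\tau$, $\xi_j$, and acceptance of $j$, the variable $M$ is geometric with mean $1/\rho$. Thus $E[w]=1/\rho$, which cancels the probability of returning $j$. It follows that $E[X\mid\tau]=G$.

Under the same conditioning, $E(M-1)^2\le2(1-\rho)/\rho^2$, so

$$\rho E[w^2]\le1+\frac{3(1-\rho)}{\varepsilon\rho}\le1+O\big(\varepsilon(1+W^{-6})\big).$$

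The last step uses (5) when $W\ge\varepsilon$. When $W<\varepsilon$, it uses (6) in the form $1/(\varepsilon\rho)\le4\varepsilon W^{-6}$. Since $\arctan x\ge x/(1+x)$ for $x\ge0$,

$$\sum_{j:G_j\neq0}\frac{G_j^2}{p_j}\le\frac\pi2|G|_1\big(T+|G|_1\big)=\frac\pi2|G|_1^2\big(\varepsilon^{-4}W+1\big).$$

Multiplying these two bounds and using (4) gives

$$E|X|_2^2\le\frac\pi2\,\varepsilon^{-4}|G|_1^2\,(1+O(\varepsilon)). \tag{7}$$

*Cost.* Let $\mathcal N$ be the number of units spent on $G$. Given $\tau$, the first search passes step 2 with probability at most $2\varepsilon^4/(\pi(1-\varepsilon)W)$. The expected number of repeated searches is $\varepsilon\sum_jp_j\le2\varepsilon^5/(\pi W)$. A search takes at most $r+1$ probes, and $\varepsilon^4\kappa=\varepsilon^{-2}$. Hence

$$E[\mathcal N]\le O(1/\varepsilon)+\frac2\pi\varepsilon^4\kappa(1+O(\varepsilon))\le\bar c,\qquad\text{with }\ \bar c=\frac2\pi\varepsilon^{-2}(1+O(\varepsilon)) \tag{8}$$

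independent of $G$. A geometric variable has $E[M^4]\le24/\rho^4$, so (4)–(6) also give $E[\mathcal N^4]=O(\kappa^4)$.

*Averaging.* Average $X$ over $n=\lfloor(1-\varepsilon)N/\bar c\rfloor$ independent vectors. If the budget $N$ would be exceeded, stop and return $0$. By Markov's inequality for the fourth central moment, this has probability $O(\kappa^4\varepsilon^{-4}N^{-2})$, and the squared error is then at most $1$. From (7), (8), and $N\ge d$,

$$R^0(N,d)\le\frac{\varepsilon^{-6}(1+O(\varepsilon))}N+O\Big(\frac{\kappa^5}{N^2}\Big)=\frac{\kappa+O(\kappa^{5/6})}N .$$

Lemma 1 completes the proof. ∎

## 4. A matching lower bound

We now show that the leading term in Theorem 1 cannot be improved.

**THEOREM 2.** *For all sufficiently large $d$ and all $N\ge d$,*

$$R(N,d)\ge\big(\kappa-O(\ln\kappa)\big)K/N .$$

*This remains true if the models are restricted to $h(\theta,\omega)=\langle\theta,G(\omega)\rangle$, where $G$ has nonnegative coordinates and $|G|_1\le\sqrt K$.*

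For such models, a run is just a probe of $G$. We construct a vector with one large coordinate that is difficult to locate. For a large integer $L$, put

$$b=2^L,\qquad k_t=b^{10F_t-4},\qquad D=k_{L+1},\qquad\sigma_t=\frac1{b^2k_t}\ \ (1\le t\le L),\qquad\sigma_0=\frac1{b^2D}.$$

Since $\varphi<2$, we have $\ln(2b^3D)\le b$ for large $L$.

Let $J$ and $I_{t,i}$, for $t\le L$ and $i\le k_t$, be independent and uniform on $\{1,\dots,D\}$. With independent standard normal variables $g$, $g_{0,j}$, and $g_{t,i}$, define

$$x=\Big(1+\frac g{b^2}\Big)e_J+\sigma_0\sum_{j=1}^D(b+g_{0,j})e_j+\sum_{t=1}^L\sigma_t\sum_{i=1}^{k_t}(b+g_{t,i})e_{I_{t,i}} . \tag{9}$$

Let $G$ be given by the same formula, with each normal variable clipped to $[-b,b]$. Then $G\ge0$ and

$$|G|_1\le1+\frac{2L+3}b,\qquad P(G\ne x)\le2(L+2)De^{-b^2/2}\le\frac1b . \tag{10}$$

We shall use a standard property of adaptive measurements of a normal vector (see Traub, Wasilkowski, and Woźniakowski 1988). Suppose that a deterministic strategy makes linearly independent probes of a $N(m,\Sigma)$ vector, with $\Sigma$ positive definite. Let $y_{1:t}$ be the first $t$ answers. Let $V_t$ be the matrix whose rows are the first $t$ probe vectors; it is a function of $y_{1:t-1}$. Given $y_{1:t-1}$, the answer $y_t$ is normal, with the same mean and variance as if $V_t$ had been fixed in advance.

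Standardizing $y_t$ by this mean and variance gives the *innovation* $z_t$. The innovations are independent standard normals. With $C_t=V_t\Sigma V_t^\top$ and $\|u\|_C^2=u^\top C^{-1}u$, we have $|z_{1:t}|_2=\|y_{1:t}-V_tm\|_{C_t}$. The product of the conditional variances is $\det C_t$. Consequently, the density of $y_{1:t}$ is at most $(\det C_t)^{-1/2}$. Integrating over $y_t,\dots,y_1$ in turn also gives, for measurable $\psi\ge0$,

$$\int\psi(z_{1:t})(\det C_t)^{-1/2}\,dy_{1:t}=\int_{\mathbb R^t}\psi . \tag{11}$$

**LEMMA 3.** *For sufficiently large $L$, no strategy making at most $L$ adaptive probes of $G$ identifies $J$ with probability greater than $L^{-2}$.*

PROOF. By (10), we may probe $x$ instead of $G$, at the price of $1/b$ in probability. We may also assume that the strategy is deterministic and makes exactly $L$ linearly independent probes.

Let $I$ denote the collection of all $I_{t,i}$. Given $(J,I)$, the vector $x$ has law $N(m+e_J,\ \Sigma+b^{-4}e_Je_J^\top)$, where $m$ and the positive definite matrix $\Sigma$ depend only on $I$. Put

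$$C_t=V_t\Sigma V_t^\top,\qquad u_t=V_te_J,\qquad\ell_t=\|u_t\|_{C_t}^2,\qquad w_t=(1+b^{-4}\ell_t)^{1/2}.$$

Let $\chi_t$ be the Euclidean norm of the first $t$ innovations under this law. Let $\mathcal E_t$ be the event that $\chi_s\le b$ and $\ell_s\le\sigma_s^{-2}$ for all $s\le t$. It is determined by $(J,I,y_{1:t})$.

*Step 1: comparison with a law in which $J$ is not special.* Fix $1\le t\le L$ and $0\le\sigma\le\sigma_t$. Consider the reference law

$$N\big(m+b\sigma e_J,\ \Sigma+\sigma^2e_Je_J^\top\big). \tag{12}$$

Let $z_s$ be its innovations, viewed as functions of the answers, and put $C'_s=C_s+\sigma^2u_su_s^\top$.

We have $C_s'\succeq C_s$ and $C_s+b^{-4}u_su_s^\top\preceq w_s^2C_s$. Thus, on $\mathcal E_t$ and for $s\le t$,

$$|z_s|\le\|y_{1:s}-V_s(m+e_J)\|_{C_s}+(1-b\sigma)\sqrt{\ell_s}\le(b+b^2)w_s .$$

Also $w_s^2\le1+k_s^2$ on that event, so

$$1+|z_s|\le b^3w_s\le2b^3k_s . \tag{13}$$

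The true conditional density of $y_{1:t}$ is at most

$$\det(C_t+b^{-4}u_tu_t^\top)^{-1/2}=(\det C_t)^{-1/2}/w_t .$$

On $\mathcal E_t$, we have $\det C_t'=(1+\sigma^2\ell_t)\det C_t\le2\det C_t$. By (13), the true density on $\mathcal E_t$ is therefore at most $\psi_t(z_{1:t})(\det C_t')^{-1/2}$, where

$$\psi_t(z)=\frac{\sqrt2\,b^3}{1+|z_t|}\prod_{s=1}^t\mathbf 1\{1+|z_s|\le2b^3k_s\}.$$

Let $\nu_t$ be the measure on answers that has this upper bound as its density. It depends on $(J,I)$ only through the law (12). By (11), its total mass is at most

$$2\sqrt2\,b^3\ln(2b^3k_t)\prod_{s<t}(4b^3k_s)\le b^5\prod_{s<t}b^{10F_s}=\frac{k_{t+1}}b . \tag{14}$$

The last innovation contributes only a logarithm. This saving comes from the random size of the large coordinate, and it is what produces the Fibonacci recursion.

*Step 2: the next level of noise hides $J$.* We claim that for $0\le t<L$,

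$$P\big(\mathcal E_t,\ \ell_{t+1}>\sigma_{t+1}^{-2}\big)\le2L/b . \tag{15}$$

Take $\sigma=\sigma_{t+1}$. Then (12), and hence $\nu_t$, is invariant under permutations of the indices $J,I_{t+1,1},\dots,I_{t+1,k_{t+1}}$. For $t=0$, let $\nu_0$ be the unit mass on the empty sequence; its mass is also at most $k_1/b$.

Fix $y_{1:t}$, which fixes $V_{t+1}$. Let $v_0,\dots,v_{k_{t+1}}$ be the columns of $V_{t+1}$ at these indices, with $v_0=u_{t+1}$, and put $H=\sum_iv_iv_i^\top$. Call $i$ *exposed* if $v_i^\top H^+v_i>1/2$, where $H^+$ is the pseudoinverse. These quantities sum to the rank of $H$, so at most $2(t+1)$ indices are exposed.

If $0$ is not exposed, then $2v_0v_0^\top\preceq H$. Hence

$$\sigma_{t+1}^2v_0v_0^\top\preceq\sigma_{t+1}^2\sum_{i\ge1}v_iv_i^\top\preceq C_{t+1},$$

which gives $\ell_{t+1}\le\sigma_{t+1}^{-2}$. The probability in (15) is thus at most $E[\nu_t(0\text{ is exposed})]$, where the expectation is over $(J,I)$. By exchangeability of the indices and (14), this is at most

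$$\frac{2(t+1)}{k_{t+1}+1}\cdot\frac{k_{t+1}}b\le\frac{2L}b .$$

*Step 3: the final guess.* The sequence $\chi_t$ is nondecreasing and $E[\chi_L^2]=L$. Together with (15), this gives $P(\mathcal E_L^c)\le L/b^2+2L^2/b$.

Apply Step 1 with $t=L$ and $\sigma=0$. Now $\nu_L$ does not depend on $J$, and the guess $\hat J$ is a function of the answers. Averaging over $J$ and using (14), we obtain

$$P(\mathcal E_L,\ \hat J=J)\le\frac{k_{L+1}}{bD}=\frac1b .$$

The total probability of success is $O(L^22^{-L})$, which is below $L^{-2}$ for large $L$. ∎

A procedure need not locate $J$ for any sample point, since it could combine weak information from many of them. The van Trees argument (Gill and Levit 1995) shows that this does not help.

PROOF OF THEOREM 2. Take the largest $L$ for which $D\le\sqrt d$. Since $\log_2D=L(10F_{L+1}-4)$, we have $L=\kappa-O(\ln\kappa)$. Set the remaining $d-D$ coordinates of $G$ to zero, and discard the corresponding coordinates of $Y$.

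Put $\delta=1/L$. Let $\lambda_1,\dots,\lambda_D$ be independent, each with density $\delta^{-1}\cos^2(\pi u/(2\delta))$ on $[-\delta,\delta]$. Their joint density $f$ satisfies $E|\nabla\ln f(\lambda)|_2^2=\pi^2D/\delta^2$. Given $\lambda$, modify the construction of $G$ only by drawing $J$ with probabilities

$$p_j(\lambda)=\frac{1+\lambda_j-\bar\lambda}D,\qquad\bar\lambda=\frac1D\sum_j\lambda_j .$$

The gradient to be estimated is $\mu(\lambda)=E[G\mid\lambda]$. It equals $p(\lambda)$ plus a constant vector, so $\sum_j\partial\mu_j/\partial\lambda_j=1-1/D$.

Let $(J_i,G_i)$, for $i\le N$, correspond to the sample points, and let $\mathbf 1$ be the vector of ones. Define

$$S_i=\nabla_\lambda\ln p_{J_i}(\lambda)=\frac{e_{J_i}-\mathbf 1/D}{Dp_{J_i}(\lambda)},\qquad U=\nabla\ln f(\lambda)+\sum_{i=1}^NS_i .$$

Consider any procedure with finite worst-case MSE. Given $J_1,\dots,J_N$, the law of its output $Y$ does not depend on $\lambda$. Integration by parts in $\lambda$ therefore gives

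$$E\langle Y-\mu(\lambda),U\rangle=1-1/D .$$

Let $\mathcal F$ be generated by $\lambda$, the internal randomness of the procedure, and all its observations. Put $\bar S_i=E[S_i\mid\mathcal F]$.

The pairs $(J_i,G_i)$ are independent given $\mathcal F$. Indeed, they are independent given $\lambda$. Each run observes a function of a single pair, selected on the basis of the past, and conditioning on such an observation preserves the product form.

It follows that $E\langle\bar S_i,\bar S_{i'}\rangle=E\langle S_i,S_{i'}\rangle=0$ for $i\ne i'$. Also $E[\bar S_i\mid\lambda]=0$. Since $Y-\mu(\lambda)$ is $\mathcal F$-measurable, the Cauchy–Schwarz inequality yields

$$(1-1/D)^2\le E|Y-\mu(\lambda)|_2^2\ \Big(\pi^2DL^2+\sum_{i=1}^NE|\bar S_i|_2^2\Big). \tag{16}$$

The vector $\bar S_i$ is an orthogonal projection of the vector with coordinates $P(J_i=j\mid\mathcal F)/(Dp_j)$. Let $\hat J_i$ maximize $P(J_i=j\mid\mathcal F)$. Then

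$$(1-2\delta)^2E|\bar S_i|_2^2\le E\sum_jP(J_i=j\mid\mathcal F)^2\le P(\hat J_i=J_i).$$

Let $N_i$ be the number of runs made with sample point $i$. Fix $\lambda$, the internal randomness, and all other sample points, and stop the procedure if it asks for an $(L+1)$st probe of $G_i$. This defines a strategy to which Lemma 3 applies. Since $p_j\le(1+2\delta)/D$,

$$P(\hat J_i=J_i)\le P(N_i>L)+(1+2\delta)L^{-2}.$$

But $\sum_iN_i\le N$, so $\sum_iP(N_i>L)\le N/L$. Moreover, $DL^2\le\sqrt d\,L^2=O(N/L^2)$. The last factor in (16) is therefore at most $(N/L)(1+O(1/L))$, and

$$E|Y-\mu(\lambda)|_2^2\ge\frac{L-O(1)}N .$$

The worst case over $\lambda$ is at least this average. Finally, multiply $G$ by $\sqrt K/(1+(2L+3)/b)$. By (10), the resulting models have the stated form and satisfy Assumption A. ∎

## 5. Examples

### 5.1. A queue with one parameter per customer

Consider the average system time of the first $d$ customers in an initially empty M/M/1 queue. Let customer $j$ have service time $\theta_jE_j$, where the $E_j$ are independent exponentials with mean 1. Take $\Upsilon=(\underline\theta,\bar\theta)^d$ with $\underline\theta>0$. The expected cost is smooth, because the service-time densities depend smoothly on $\theta$.

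The partial derivatives of the system time of customer $j$ are nonnegative. Their sum is $\sum E_i$, taken over the customers $i\le j$ in the same busy period. Increasing the parameters can only merge busy periods. We may thus take for $\Gamma$ the one-parameter IPA estimator of L'Ecuyer and Perron (1990, Section 5.1), evaluated at $\bar\theta$. Splitting their parameter into $d$ parameters leaves $K$ unchanged, and by Theorem 1 the factor $(1+o(1))\kappa$ suffices to estimate the whole gradient within that bound.

Our theorems concern the worst case. When the sample gradient is spread evenly over the coordinates, its variance is far below $K$, and ordinary FDC may already do as well.

### 5.2. The longest of $d$ parallel tasks

Let $h(\theta,\omega)=\max_j\theta_jE_j$, with $\theta_0=(1,\dots,1)$ and $\Upsilon=(1/2,3/2)^d$. Take $\Gamma=\max_jE_j$ and $K=E[\Gamma^2]$. The IPA estimator is $\Gamma e_J$, where $J$ is uniform and independent of $\Gamma$. All coordinates of $\nabla\alpha(\theta_0)$ are equal, so the quantity to be estimated is not sparse.

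The total variance of IPA is $K-(E\Gamma)^2/d\ge(1-1/d)K$. In the limit $c\to0$, forward FDC therefore has MSE at least $(d-1/d)K/N$. Theorem 1 gives $(1+o(1))\kappa K/N$ without using the form of $h$.

### 5.3. A simpler scheme for monotone costs

The construction of Section 3 is meant to settle the asymptotic question, and its lower-order terms are large. If $h$ is nondecreasing in each parameter, elementary bisection gives most of the saving.

Put $H_j=h(\theta_0+c(e_1+\dots+e_j),\omega)$ for $0\le j\le d$. Observe $H_0$ and $H_d$, and return $0$ if they are equal. Otherwise, draw a uniform level in $(H_0,H_d)$, find by bisection the first $J$ for which $H_J$ reaches that level, and return $(H_d-H_0)e_J/c$. This takes at most $2+\lceil\log_2d\rceil$ runs.

Given $\omega$, the $j$th coordinate of the result has mean $(H_j-H_{j-1})/c$, and its norm is at most $\Gamma$. Under Assumption A, the average of $n$ replications thus has MSE at most $K/n+dB^2c^2$.

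## 6. Conclusion

For costs satisfying Assumption A and budgets $N\ge d$, we have found the leading term of the worst-case price of observing costs instead of sample gradients. It is a factor of $\log_\varphi\ln d$ in the number of runs, as $d\to\infty$. The factor $d+1$ of FDC can be reduced to this value, and adaptivity, monotonicity, and linearity permit no further reduction of the leading term.

The upper bound relies on sequential runs and on very small perturbations in exact arithmetic. We have not determined the best factor under limited precision, or when all runs for a sample point must be chosen in advance. Theorem 2 remains a lower bound in both cases.

## References

Andoni, A., R. Krauthgamer and K. Onak. 2011. "Streaming Algorithms via Precision Sampling", *Proceedings of FOCS 2011*.

Borkar, V. S., V. R. Dwaracherla and N. Sahasrabudhe. 2018. "Gradient Estimation with Simultaneous Perturbation and Compressive Sensing", *Journal of Machine Learning Research*, **18**. arXiv:1511.08768.

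Dorronsoro, J. R. 1985. "A Characterization of Potential Spaces", *Proceedings of the American Mathematical Society*, **95**, 21–31.

Duchi, J. C., M. I. Jordan, M. J. Wainwright and A. Wibisono. 2015. "Optimal Rates for Zero-Order Convex Optimization: The Power of Two Function Evaluations", *IEEE Transactions on Information Theory*, **61**. arXiv:1312.2139.

Gill, R. D. and B. Y. Levit. 1995. "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound", *Bernoulli*, **1**, 59–79.

Indyk, P., E. Price and D. P. Woodruff. 2011. "On the Power of Adaptivity in Sparse Recovery", *Proceedings of FOCS 2011*. arXiv:1110.3850.

Kunsch, R. J., E. Novak and M. Wnuk. 2024. "Randomized Approximation of Summable Sequences – Adaptive and Non-Adaptive", arXiv:2308.01705.

Kunsch, R. J. and M. Wnuk. 2026. "Sharp Bounds for Non-Adaptive Randomized Approximation of High-Dimensional Vectors", arXiv:2608.00148.

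Lam, H., H. Li and X. Zhang. 2021. "Minimax Efficient Finite-Difference Stochastic Gradient Estimators Using Black-Box Function Evaluations", *Operations Research Letters*, **49**. arXiv:2007.04443.

L'Ecuyer, P. and G. Perron. 1990. "On the Convergence Rates of IPA and FDC Derivative Estimators for Finite-Horizon Stochastic Simulations", *Les Cahiers du GERAD*, G-90-61.

Li, P., T. J. Hastie and K. W. Church. 2007. "Nonlinear Estimators and Tail Bounds for Dimension Reduction in $l_1$ Using Cauchy Random Projections", *Journal of Machine Learning Research*, **8**.

Neu, G. and G. Bartók. 2013. "An Efficient Algorithm for Learning with Semi-Bandit Feedback", *Proceedings of ALT 2013*.

Price, E. and D. P. Woodruff. 2013. "Lower Bounds for Adaptive Sparse Recovery", *Proceedings of SODA 2013*. arXiv:1205.3518.

Qiu, R. and H. Tong. 2024. "Gradient Compressed Sensing: A Query-Efficient Gradient Estimator for High-Dimensional Zeroth-Order Optimization", *Proceedings of ICML 2024*. arXiv:2405.16805.

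Traub, J. F., G. W. Wasilkowski and H. Woźniakowski. 1988. *Information-Based Complexity*, Academic Press, New York.
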